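# On Local Random Walks with Unit Spectral Gap and the Limits of the MCMC Method for Finding the PageRank Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**—The running time of the Markov chain Monte Carlo (MCMC) method for finding the PageRank vector is usually estimated through the spectral gap α, and a gap independent of the number of vertices $n$ is associated with expanders. It is shown that, without reversibility, the largest possible value α = 1 requires no expansion in any part of the graph. Every connected graph carries a doubly stochastic walk whose steps have length at most 5 and whose eigenvalues are $1,0,\dots,0$. On a path, steps of length 2 suffice, whereas symmetric walks with bounded steps have $\alpha=O(n^{-2})$. For a geometric sequence of values of $n$, the same spectrum is obtained with equal transition probabilities, on a regular digraph whose degree and bandwidth are large absolute constants. Finally, the mean square Euclidean error of a stationary MCMC run of length $T$ is shown to be at most $2n\pi_{\max}/(\alpha T)$, where $\pi_{\max}$ is the largest stationary probability. For $\pi_{\max}\le 1/2$ and $T\to\infty$, this order is attained by pentadiagonal matrices.

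**Keywords:** PageRank, Markov chain Monte Carlo, spectral gap, nonreversible Markov chain, banded matrix, consensus.

## 1. INTRODUCTION

The PageRank vector [1] of an irreducible stochastic $n\times n$ matrix $P=\|p_{ij}\|$ is the probability distribution $\boldsymbol\pi$ satisfying $\boldsymbol\pi^{\mathrm T}=\boldsymbol\pi^{\mathrm T}P$. Gasnikov and Dmitriev [2] approximate it by the visit frequencies of a random walk. For accuracy ε in the Euclidean norm and confidence level $1-\sigma$, they discard $T^0$ initial steps and make $T$ steps in all, where

$$T^0=O\left(\frac1\alpha\ln\frac n\varepsilon\right),\qquad T=O\left(\frac{\ln(n/\sigma)}{\alpha\varepsilon^2}\right).\tag{1}$$

Here, $\alpha=1-\max_{j\ge2}|\lambda_j|$ is the spectral gap, and $\lambda_1=1,\lambda_2,\dots,\lambda_n$ are the eigenvalues of $P$.

Two reservations accompany (1) in [2, Section 4]. First, α is not expected to stay away from zero except on special graphs such as expanders. In this connection, [2, Remark 6] recalls the problem of maximizing α over symmetric walks on a given graph. Second, the use of α is justified for reversible chains, and other chains need additional conditions, which are not specified. We therefore ask which graphs admit a large gap when symmetry is dropped, and how much of (1) survives.

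The first question is of interest only when $\boldsymbol\pi$ is prescribed, since a walk on a path with a drift toward one end already has a constant gap. We mostly require $\boldsymbol\pi$ to be uniform, so that $P$ is doubly stochastic. The answer is that, if steps of length up to 5 are allowed, *every connected graph admits α = 1*.

**Remark 1.** For a doubly stochastic matrix, α = 1 means that all elements of $P^{n-1}$ are equal to $1/n$. The DeGroot consensus process $\mathbf x_{t+1}=P\mathbf x_t$ then computes the exact average in $n-1$ rounds, with nonnegative weights that do not depend on time.

The paper is organized as follows. Section 2 compares the new examples with known ones. Section 3 gives an explicit pentadiagonal matrix with α = 1 and transfers it to an arbitrary connected graph. Its elements are unequal, and some are as small as $n^{-2}$, whereas the MCMC method of [2] is designed for matrices with equal nonzero off-diagonal elements in each row. Section 4 contains the main construction, which produces banded matrices of this class with α = 1 for a geometric sequence of sizes. Section 5 draws the consequences for (1). The theorems are proved in the Appendix.

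## 2. OVERVIEW AND DISCUSSION OF KNOWN AND NEW EXAMPLES

A matrix has *bandwidth* $R$ if $p_{ij}=0$ for $|i-j|>R$. More generally, a walk on an undirected graph has *range* $R$ if $p_{ij}=0$ whenever $\operatorname{dist}(i,j)>R$. All the matrices in the table are doubly stochastic.

| Example | Bandwidth | Equal nonzero elements | Gap α |
|---|---|---|---|
| Best symmetric walk on a path [3, 4] | 1 | Yes | $1-\cos(\pi/n)$ |
| Any symmetric matrix | $R$ | Not required | at most $6R^2/(n^2-1)$ |
| Diaconis, Holmes, Neal [5] | $O(1)$ | No | $\Theta(1/n)$ |
| Binary de Bruijn digraph (see [6, 7]) | $\Omega(n/\ln n)$ | Yes | 1 |
| Mehta, Schulman [6] | Not restricted | No | 1 |
| Theorem 1 | 2 | No | 1 |
| Theorem 3 | $O(1)$ | Yes | 1 |

The second row follows from the Rayleigh quotient of the function $j\mapsto j$. A tridiagonal doubly stochastic matrix is necessarily symmetric. Hence, for $n\ge3$, the bandwidth 2 in Theorem 1 cannot be reduced.

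It is known that a large gap does not imply good expansion for nonreversible chains. The de Bruijn digraph has Cheeger constant $\Theta(1/\ln n)$, and some of its cospectral modifications are described in [8]. The closest earlier work is that of Mehta and Schulman [6]. They construct doubly stochastic matrices with α = 1 and Cheeger constant at most $n^{-1/2}$, and prove that this constant is never smaller than $\alpha/(35n)$.

A small Cheeger constant is a property of a single cut. Bounded bandwidth is a much stronger requirement. It forces the Cheeger constant to be $O(1/n)$, and it also means that *every* set of vertices can be cut in half by deleting boundedly many of them. No expander is hidden anywhere in such a graph. It is this property that allows the examples to be transferred to arbitrary networks.

Exact consensus in finite time is known for a fixed matrix on the de Bruijn digraph [9], and for time-varying stochastic matrices on connected undirected graphs [10]. Theorem 2 gives a fixed matrix on any connected graph, at the price of steps of length up to 5.

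Several ingredients are borrowed.

- The probabilities $j/(j+1)$ in Section 3 occur in the perfect shuffles by lazy swaps studied by Angel and Holroyd [11]. The uniform case of Theorem 1 can also be derived from such a shuffle.
- Arranging $2\times2$ blocks in two layers is the pattern of the five-diagonal matrices of [12]. The resulting walk has a persistent direction, as in [5].
- The vertex ordering in Theorem 2 is the standard one showing that the cube of a connected graph is Hamiltonian (see [13]).
- The construction in Section 4 starts from a pattern-matching automaton (see [14]).
- The upper bound in Theorem 4 is a trace computation of the same kind as the eigentime identity [15].

Chatterjee [16] showed that the convergence of empirical averages of the worst scalar function is governed by a singular value of $I-P$. Theorem 4 concerns the quantities used in [2], namely, the eigenvalue gap and the Euclidean error of the whole vector.

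## 3. PENTADIAGONAL WALK

Let $\boldsymbol\pi$ be a positive distribution on $\{1,\dots,n\}$, $n\ge2$. Define $F_j=\pi_1+\dots+\pi_j$ and $h_j=\pi_j/F_j$, and assume that

$$h_1\ge h_2\ge\dots\ge h_n.\tag{2}$$

This holds for every nonincreasing $\boldsymbol\pi$. It also holds for every log-concave $\boldsymbol\pi$, as is seen from $1/h_j=\sum_{i=0}^{j-1}\pi_{j-i}/\pi_j$.

Let $S_j$ be the matrix that coincides with the identity outside rows and columns $j,j+1$, where it has the block

$$\begin{pmatrix}1-h_{j+1}/h_j& h_{j+1}/h_j\\ 1-h_{j+1}& h_{j+1}\end{pmatrix}.$$

By (2), $S_j$ is stochastic. It preserves $\boldsymbol\pi$, since $\pi_jh_{j+1}/h_j=\pi_{j+1}(1-h_{j+1})$. One step of the walk consists of two *layers*:

$$P=\prod_{j\ \mathrm{odd}}S_j\ \prod_{j\ \mathrm{even}}S_j.\tag{3}$$

For uniform $\boldsymbol\pi$, the matrix $S_j$ swaps $j$ and $j+1$ with probability $j/(j+1)$. For example, $n=4$ gives

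$$P=\frac1{12}\begin{pmatrix}6&2&4&0\\6&2&4&0\\0&2&1&9\\0&6&3&3\end{pmatrix}.$$

**Theorem 1.** *Under condition (2), matrix (3) has bandwidth 2, and every row of $P^{n-1}$ is equal to $\boldsymbol\pi^{\mathrm T}$. In particular, its eigenvalues are $1,0,\dots,0$.*

The vertices of any connected graph can be numbered so that

$$\operatorname{dist}(i,j)\le2|i-j|+1.\tag{4}$$

Together with Theorem 1, this gives the first part of the following result.

**Theorem 2.** *Every connected undirected graph carries a doubly stochastic walk of range 5 with α = 1. There are trees on which no doubly stochastic walk of range 2 has α = 1.*

Thus, once steps of length 5 are permitted and symmetry is replaced by double stochasticity, the problem of maximizing the gap has the same optimal value on all connected graphs.

## 4. WALK WITH EQUAL TRANSITION PROBABILITIES

For uniform $\boldsymbol\pi$, walk (3) turns back near the vertex $j$ with probability about $1/j$. Such probabilities are unavailable in a digraph of bounded degree. We replace them by long paths, which the walk enters or skips according to random bits.

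A *network* is a finite directed multigraph in which every arc has a positive rational probability and a positive integer length. The probabilities of the arcs leaving each node sum to 1. Let $M_{xy}(z)$ be the sum of $pz^{\ell}$ over the arcs from $x$ to $y$, where $p$ is the probability and $\ell$ is the length. One node $o$ is *marked*, and we write

$$\Delta(z)=\det(I-M(z)),\qquad G_x(z)=\big[(I-M(z))^{-1}\big]_{xo}.$$

The coefficient of $z^t$ in $G_x$ is the probability that a walk from $x$ is at $o$ at time $t$.

The construction doubles a scale parameter $k$ repeatedly. It keeps $\Delta=1-z$ and maintains nodes $o,a,b$ with

$$G_o=1+z^k\gamma_k,\qquad G_a=z^{k/2}\gamma_k,\qquad G_b=z^{k/2}(4-3z^k)\gamma_k,\qquad \gamma_k=\frac1{16k(1-z)}.\tag{5}$$

The negative coefficient in $G_b$ is what makes cancellations possible with positive probabilities.

Fix the number of passes $r\ge1$. The *blocks* $B(\kappa,y,\rho')$ used below are defined after Step 6.

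**Step 1. Initialization.** Set $k=2^{17}$ and $q=1-1/k$. Take the nodes $0,\dots,k$ and mark $o=k$. From every node, go to 1 with probability $q^{1-k}/(16k)$. From $j\in\{1,\dots,k-1\}$, go to $j+1$ with probability $q$. With the remaining probability, go to 0. All these arcs have length 1.

Add nodes $a$ and $b$, whose outgoing arcs have length $k/2$. They lead to $j\in\{1,\dots,k\}$ with probabilities $q^{j-k}/(16k)$ and $4q^{j-k}/(16k)$, respectively, and otherwise to 0. These definitions are valid since $q^{1-k}<3$.

**Step 2. Moving the mark.** Set $K=2k$ and $\tau=k/2^{12}$. Add a node $o'$ with a single arc to $a$ of length $5k/4$. Replace the arcs leaving $o$ by the following three:

- to $o'$, with probability $1/2$ and length $k/4$;
- to $a$, with probability $1/3$ and length $k/2$;
- to $b$, with probability $1/6$ and length $k/2$.

Mark $o'$ instead of $o$.

**Step 3. Cascade.** Let $J=162$ in the last pass and $J=127$ in the others. Set $y_{18}=a$ and $\rho_j=3k/4+3(j-18)\tau$. For $j=19,\dots,J$, add a block $B(0,y_{j-1},\rho_j-\tau)$ and a node $y_j$ with two arcs. One leads to the entry of this block, with probability $18/j$ and length τ. The other leads to $y_{j-1}$, with probability $1-18/j$ and length $3\tau$. Then add a node $a'$ with a single arc to $y_J$ of length $k-\rho_J$.

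**Step 4. Next scale.** If this is not the last pass, add a block $B(3,y_J,k)$ and call its entry $b'$. Set $(o,a,b,k):=(o',a',b',K)$ and go to Step 2.

**Step 5. Termination.** Replace the arc leaving $o'$ by a single arc to $a'$ of length $k$.

**Step 6. Output.** Subdivide all arcs into unit steps, split the vertices into copies of equal stationary probability, and take the line digraph. The details are given in the Appendix.

Let us define the block $B(\kappa,y_j,\rho')$, where $\kappa\in\{0,3\}$. It has an entry node and nodes $(t,c)$ with $0\le t\le\log_2K$ and $c\in\{0,1\}$. The entry leads to $(0,0)$ and $(0,1)$ by arcs of probability $1/2$ and length 1.

For $t<\log_2K$, four arcs of probability $1/4$ leave $(t,c)$, one for each pair of bits $(u,u')$. Such an arc has length $\lceil2^{t-14}\rceil+u2^t$. It leads to $(t+1,c)$ if $u=u'$ and to $(t+1,u)$ otherwise. The arcs defined so far are called *internal*. The shortest passage along them from the entry to the last pair of nodes takes time

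$$D=1+\sum_{t<\log_2K}\lceil2^{t-14}\rceil=14+\tau/2\le\tau.$$

With $\theta_c=(\kappa+1-c)/16$, the arcs leaving $(\log_2K,c)$ are as follows (arcs of probability zero are omitted).

| Destination | Probability | Length |
|---|---|---|
| $o'$ | $\theta_c$ | $\rho'-D$ |
| $b$ | $4\theta_c/9$ | $\rho'-D-3k/4$ |
| $b$ | $\theta_c/3$ | $\rho'-D+k/4$ |
| $y_j$ | $1/2-16\theta_c/9$ | $\rho'-D-\rho_j$ |
| $y_j$ | $1/2$ | $\rho'-D-\rho_j+1$ |

The probabilities sum to 1 and are nonnegative, since $\theta_c\le1/4$. We have $k/4=1024\tau$ and $\rho_{162}=3k/4+432\tau$, so every block satisfies $3k/4\le\rho_j\le\rho'-2\tau$ and $\rho'\le k$. Therefore, all noninternal arcs created in a pass have integer lengths between τ and $2k$.

**Remark 2.** Step 2 sends only half of the stationary flow to the next scale. The cascade is chosen so that the blocks supply exactly the missing half. This keeps the flows equal at all scales, and hence keeps the degree of the final digraph bounded.

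**Theorem 3.** *There are absolute constants $d$, $R$, and $n_0$ with the following property. For every $r\ge1$, there is a strongly connected digraph on $n=n_02^r$ vertices, with loops allowed but without multiple arcs, in which all indegrees and outdegrees are equal to $d$. Its random walk matrix has bandwidth $R$ and eigenvalues $1,0,\dots,0$.*

By (4), every connected graph on $n_02^r$ vertices carries such a walk with range $2R+1$. In the terminology of [2], these matrices satisfy the $\bar S$-condition with $s=d$ and the *SG*-condition with α = 1.

## 5. MCMC ALGORITHM

Consider the first estimate in (1). After $t$ steps from any vertex $i$, a walk of bandwidth $R$ is confined to $2Rt+1$ vertices. For uniform $\boldsymbol\pi$, this gives

$$\|P^t(i,\cdot)-\boldsymbol\pi\|_1\ge2\left(1-\frac{2Rt+1}n\right).$$

Thus, the walks of Theorem 3 have mixing time $\Theta(n)$ from every vertex, although (1) allots them $O(\ln n)$ steps for constant ε. Sparsity, equal transition probabilities, and uniformity of $\boldsymbol\pi$, even taken together, cannot replace reversibility in this estimate.

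The second estimate behaves differently. To separate it from the first, let $X_0$ have distribution $\boldsymbol\pi$. Denote by $\mathbf p_T$ the vector of visit frequencies of $X_0,\dots,X_{T-1}$.

**Theorem 4.** (a) *For every irreducible stochastic matrix with gap $\alpha>0$ and every $T\ge1$,*

$$E\|\mathbf p_T-\boldsymbol\pi\|_2^2\le\frac{(2-\alpha)(n-1)\pi_{\max}}{\alpha T}.\tag{6}$$

*If $\boldsymbol\pi$ is uniform and α = 1, then (6) is an equality.*

(b) *For all $\alpha\in(0,1]$ and all integers $n\ge4$ and $1\le m\le n/2$, there is an irreducible stochastic matrix of bandwidth 2 with gap α, $\pi_{\max}=1/(2m)$, and $\min_j\pi_j\ge1/(2n)$, for which*

$$\liminf_{T\to\infty}T\,E\|\mathbf p_T-\boldsymbol\pi\|_2^2\ge\frac{n\pi_{\max}}{384\,\alpha}.$$

The worst-case price of nonreversibility is therefore the factor $n\pi_{\max}$. For uniform $\boldsymbol\pi$ there is no loss. In particular, the stationary walks of Theorems 2 and 3 have exactly the mean square error $(1-1/n)/T$ of independent sampling. If some page has a rank of constant order, which is the case of interest for ranking, the loss can be of order $n$.

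**Remark 3.** The parallel version of the method in [2] averages the endpoints of many short trajectories. Take $m=1$ and α = 1 in the example proving (b), and choose the starting vertices uniformly. A trajectory of length $t$ ends at vertex 1 with probability at most $(2t+1)/n$, while $\pi_1=1/2$. Hence the bias is at least $1/4$ for $t\le(n-4)/8$, however many trajectories are used.

The lower bounds of this section concern these estimators, rather than all algorithms. We do not know whether the range 5 in Theorem 2 can be lowered to 3 or 4. The constants in Theorem 3 are very large, and we do not know whether $d=2$ is possible.

## APPENDIX

**Proof of Theorem 1.** Each layer moves the walk by at most 1, so the bandwidth is 2.

Vectors in this proof are rows. Let $\mathbf e_j$ be the $j$th unit vector, let $\mathbf u_j$ be the distribution $\boldsymbol\pi$ conditioned on $\{1,\dots,j\}$, and let $\mathbf w_j=\mathbf e_j-\mathbf u_j$. Then $\mathbf w_1=0$, and $\mathbf w_2,\dots,\mathbf w_n$ form a basis of the vectors with zero sum. We claim that

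$$\mathbf w_lS_j=\mathbf w_l\ \ (l\ne j,j+1),\qquad \mathbf w_{j+1}S_j=(1-h_{j+1})\mathbf w_j,\qquad \mathbf w_jS_j\in\operatorname{span}(\mathbf w_j,\mathbf w_{j+1}).\tag{7}$$

For $l\ne j$, the restriction of $\mathbf u_l$ to $\{j,j+1\}$ is proportional to that of $\boldsymbol\pi$, so $\mathbf u_lS_j=\mathbf u_l$. This gives the first relation. The second is the difference of the equalities

$$\mathbf e_{j+1}S_j=h_{j+1}\mathbf e_{j+1}+(1-h_{j+1})\mathbf e_j,\qquad \mathbf u_{j+1}S_j=\mathbf u_{j+1}=h_{j+1}\mathbf e_{j+1}+(1-h_{j+1})\mathbf u_j.$$

Finally, $\mathbf w_jS_j-\mathbf w_j$ is a multiple of $\mathbf e_{j+1}-\mathbf e_j=\mathbf w_{j+1}/(1-h_{j+1})-\mathbf w_j$.

Apply the layers successively to $\mathbf w_l$, $l\ge2$, expand by (7), and follow the index of one term. If the current index is $j\ge2$ and the layer contains $S_{j-1}$, the index must decrease by 1. Otherwise, it stays or increases by 1. Since the layers alternate, a stay or a decrease is always followed by a decrease, until the index reaches 1 and the term vanishes.

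Thus, a term makes at most $n-2$ increases, at most one stay, and at most $n-1$ decreases. All terms vanish after $2n-2$ layers, so $P^{n-1}$ annihilates every vector with zero sum. Applying this to $\mathbf e_i-\boldsymbol\pi^{\mathrm T}$ completes the proof. ∎

**Proof of Theorem 2.** Take a rooted spanning tree and its depth-first tour $x_0,x_1,\dots,x_{2n-2}$ from the root. The depth of $x_t$ has the parity of $t$. Every tree edge is traversed once in each direction, so it occurs exactly once among the steps $(x_{2i-1},x_{2i})$, $i=1,\dots,n-1$.

Let $v_i$ be the endpoint of this edge farther from the root, and let $v_0=x_0$. Then $v_0,\dots,v_{n-1}$ lists all the vertices, and $v_i\in\{x_{2i-1},x_{2i}\}$ for $i\ge1$. This proves (4). In this numbering, matrix (3) for uniform $\boldsymbol\pi$ has range 5.

For the second assertion, take a center $c$ and $L\ge5$ paths $c,y_i,x_i$ that share only $c$. The vertices within distance 2 of $x_i$ are $x_i$, $y_i$, and $c$. Suppose that $P$ is doubly stochastic of range 2 with α = 1. Then $\operatorname{tr}P=\operatorname{tr}P^2=1$, and each of the sums $\sum_ip_{x_ix_i}$, $\sum_ip_{x_ic}$, $\sum_ip_{cx_i}$ is at most 1. Hence

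$$\sum_i(1-p_{x_iy_i})\le2,\qquad\sum_i(1-p_{y_ix_i})\le2.$$

Since $uv\ge1-(1-u)-(1-v)$ on $[0,1]^2$, we obtain $\operatorname{tr}P^2\ge2\sum_ip_{x_iy_i}p_{y_ix_i}\ge2(L-4)>1$, a contradiction. ∎

**Proof of Theorem 3.** The vector $G$ is the unique power series solution of $G=MG+\mathbf e_o$. We use three operations, none of which changes Δ.

(A) *Adding a node $x$ with no incoming arcs.* The old components of $G$ are unchanged, and $G_x=\sum_yM_{xy}G_y$.

(B) *Replacing the arcs leaving $o$ without changing $\sum_yM_{oy}G_y$.* The old vector $G$ solves the new system, so it is unchanged. By Cramer's rule, $\Delta G_o$ is the cofactor of the entry $(o,o)$, which does not involve row $o$. Since $G_o\ne0$, Δ is unchanged as well.

(C) *Moving the mark to a node $o'$ whose only incoming arc comes from $o$.* If this arc has probability $p$ and length $\ell$, then $G_x$ becomes $pz^\ell G_x$, with 1 added for $x=o'$. This is column $o'$ of the identity $(I-M)^{-1}=I+(I-M)^{-1}M$.

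*The determinant.* The chain on $\{0,\dots,k\}$ in Step 1 is driven by independent letters of three kinds. The first sends every state to 1. The second advances the states $1,\dots,k-1$ and sends the others to 0. The third sends every state to 0. After $k$ letters, the state does not depend on the initial one. Thus, the $k$th power of the transition matrix has rank 1, and $\Delta=1-z$.

At any time $t\ge k$, the chain is at $k$ with probability $1/(16k)$. An earlier visit requires an uninterrupted advance from the initial state. Hence $G_0=z^k\gamma_k$ and $G_j=z^k\gamma_k+(qz)^{k-j}$ for $j\ge1$. By (A), the functions $G_a$ and $G_b$ are equal to $z^{k/2}[z^k+c(1-z^k)]\gamma_k$ with $c=1$ and $c=4$, respectively. This is (5).

Assume that (5) holds at the beginning of a pass. The replacement in Step 2 is of type (B), because

$$\tfrac12z^{3k/2}G_a+\tfrac13z^{k/2}G_a+\tfrac16z^{k/2}G_b=z^k\gamma_k=G_o-1.$$

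Write $\gamma=\gamma_K=\gamma_k/2$. After the mark is moved, (C) gives

$$G_{o'}=1+z^K\gamma,\qquad G_a=z^{3k/4}\gamma,\qquad G_b=z^{3k/4}(4-3z^k)\gamma.\tag{8}$$

Suppose that $G_{y_j}=z^{\rho_j}\gamma$. A block $B(\kappa,y_j,\rho')$ is added by operations (A), starting from its last nodes. By (8) and the table of arcs,

$$z^{D-\rho'}G_{(\log_2K,\,c)}=\theta_c(1+z^K\gamma)+\frac{\theta_c}9(4+3z^k)(4-3z^k)\gamma+\left(\frac{1+z}2-\frac{16\theta_c}9\right)\gamma=\theta_c+\frac{1+z}2\gamma.$$

The bits $u$ and $u'$ drawn inside the block are the binary digits, least significant first, of two independent uniform numbers $Y,Y'\in\{0,\dots,K-1\}$. The passage takes time $D+Y$. The final value of $c$ is 0 if $Y<Y'$, is 1 if $Y>Y'$, and is a fair bit if $Y=Y'$. Define

$$U=E z^Y=\frac1K\sum_{i=0}^{K-1}z^i,\qquad V=E[z^Y;\,c=0]=\sum_{i=0}^{K-1}\frac{K-i-1/2}{K^2}z^i.$$

Comparing coefficients shows that

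$$K(1-z)U=1-z^K,\qquad K(1-z)V=1-\frac{1+z}2U.$$

Since $1/16=K(1-z)\gamma$, the entry $x$ of the block satisfies

$$G_x=z^{\rho'}\left[\frac{V+\kappa U}{16}+\frac{1+z}2U\gamma\right]=z^{\rho'}\big[1+\kappa(1-z^K)\big]\gamma.\tag{9}$$

Starting from (8) and using (9) with κ = 0, we obtain $G_{y_j}=z^{\rho_j}\gamma$ for all $j$. Hence $G_{a'}=z^k\gamma$. With κ = 3, we obtain $G_{b'}=z^k(4-3z^K)\gamma$. Thus, (5) holds with $K$ in place of $k$. Step 5 is of type (B), since $z^kG_{a'}=G_{o'}-1$. Therefore, the final network has $\Delta=1-z$.

*The stationary flow.* We assign positive weights μ to the nodes so that the flow entering each node equals its weight. The flow along an arc is its probability times the weight of its tail.

At every scale, set $\mu(o)=162$, $\mu(a)=72$, and $\mu(b)=90$, except that the last node $a'$ has weight 162. Set $\mu(y_j)=j$ for $j\ge19$, and give weight 18 to the entries of the blocks with κ = 0. If the entry of a block has weight $w$, give weight $w/2$ to each of its nodes $(t,c)$. These nodes are balanced by the symmetry between the two values of $c$. The blocks emit the following flows.

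| Block | To $o'$ | To $b$ | To its node $y_j$ |
|---|---|---|---|
| $\kappa=0$, $w=18$ | $9/16$ | $7/16$ | 17 |
| $\kappa=3$, $w=90$ | $315/16$ | $245/16$ | 55 |

The node $y_J$ receives $72+55=127$, or 162 in the last pass. The node $y_j$ and its block send $(j-18)+17=j-1$ to $y_{j-1}$.

An ordinary pass has 109 blocks of the first kind and one of the second, and the last pass has 144 of the first kind. In both cases, the blocks and the cascade together deliver 81 to $o'$, 18 to $a$, and 63 to $b$. The node $o$ adds 81, 54, and 27, respectively. The totals are 162, 72, and 90, as required.

It remains to consider the nodes $0,\dots,k$ of Step 1. They receive a fixed total flow of 162 from the initial $a$ and $b$, and the node $k$ is reachable from each of them. Hence the balance equations at $0,\dots,k-1$ have a unique solution. It is positive, rational, and independent of $r$. By conservation, the flow into the node $k$ is 162.

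Thus, all probabilities and all flows belong to a finite set of positive rationals independent of $r$.

*The digraph.* Subdivide every arc into unit steps, and give each new vertex a weight equal to the flow along its arc. This yields a stochastic matrix $P_0$ with a positive invariant measure μ. The new vertices span no cycle, so taking the Schur complement gives $\det(I-zP_0)=\Delta=1-z$. The eigenvalue 1 is simple and μ is positive, so $P_0$ is irreducible.

By (8), the last marked node has stationary probability $1/(16K)$, where $K=2^{17+r}$. The total weight is therefore $162\cdot16\cdot2^{17+r}$.

Multiply μ by a constant independent of $r$ to make it integer. Split every vertex $x$ into $\mu(x)$ copies and define

$$P_1\big((x,i),(y,j)\big)=P_0(x,y)/\mu(y).$$

This matrix is doubly stochastic, and its elements are multiples of $1/d$ for some $d$ independent of $r$. Hence $dP_1$ is the adjacency matrix of a $d$-regular multigraph. Its line digraph is $d$-regular, has no multiple arcs, and has $n_02^r$ vertices.

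Both the splitting and the passage to the line digraph replace a matrix product $AB$ by $BA$. They therefore preserve the nonzero eigenvalues with their multiplicities. The resulting walk is doubly stochastic with eigenvalues $1,0,\dots,0$, so it is irreducible.

*The bandwidth.* We place the network on the real line. Put all the nodes of Step 1 at the point $2^{16}$. The arcs between them contribute a bounded number of vertices.

A pass with parameter $k$ creates at most 290 objects, namely, $o'$, $a'$, the nodes $y_j$ with $j\ge19$, and the blocks. Put the $i$th object at $k(1+i/400)$. For a block, this is the position of its entry, and its node $(t,c)$ lies $2^t/1600$ farther to the right. A block thus occupies a segment of length $k/800$.

Consider the arcs created in this pass, other than those between nodes of Step 1. They all lie in $[k/2,2k]$.

- A noninternal arc spans a distance between $k/1600$ and $2k$ and has length between $k/2^{12}$ and $2k$.
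- An internal arc leaving $(t,c)$ spans $2^t/1600$ and has length between $2^{t-14}$ and $2^{t+1}$.
- An arc leaving an entry spans $1/1600$ and has length 1.

Place the subdividing vertices evenly along each arc. For all the arcs listed, consecutive vertices are then separated by a distance between two positive absolute constants.

A unit interval meets arcs from boundedly many passes. Each pass has boundedly many noninternal arcs and blocks. Within a block, the spans grow geometrically with $t$, so the interval meets boundedly many internal arcs. Hence every unit interval contains boundedly many vertices of $P_0$, and every transition covers a bounded distance.

Both properties persist if each copy is placed at its original and each vertex of the line digraph is placed at the tail of its arc. Numbering the vertices from left to right gives a bandwidth bounded by an absolute constant. ∎

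**Proof of Theorem 4.** (a) The number of visits to $i$ has mean $T\pi_i$ and variance $\pi_iA_i$, where

$$A_i=\sum_{s,t=0}^{T-1}\big(P^{|s-t|}(i,i)-\pi_i\big).$$

In particular, $A_i\ge0$. Expressing the traces through the eigenvalues (with $0^0=1$), we find

$$T^2E\|\mathbf p_T-\boldsymbol\pi\|_2^2=\sum_i\pi_iA_i\le\pi_{\max}\sum_{j=2}^n\sum_{s,t=0}^{T-1}\lambda_j^{|s-t|}\le\pi_{\max}(n-1)T\,\frac{2-\alpha}\alpha.$$

Both inequalities are equalities for uniform $\boldsymbol\pi$ and α = 1.

(b) Let $N=n-m$. Set $\pi_j=1/(2m)$ for $j\le m$ and $\pi_j=1/(2N)$ for $j>m$. This distribution is nonincreasing. Let $P$ be matrix (3), and let $\varphi(j)=1/2$ for $j\le m$ and $\varphi(j)=-1/2$ otherwise.

The function φ has mean zero. We use two standard expressions for its asymptotic variance $v=\lim T^{-1}\operatorname{Var}\sum_{t<T}\varphi(X_t)$ (see [15] and [17, Chapter 17]):

$$v=\pi_n\,E_n\Big(\sum_{t<\zeta}\varphi(X_t)\Big)^2=2\langle\varphi,(I-P)^{-1}\varphi\rangle_\pi-\langle\varphi,\varphi\rangle_\pi.\tag{10}$$

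Here, $E_n$ refers to the walk started at $n$, ζ is its first return time, and the inverse is taken on functions with mean zero.

Follow this walk layer by layer, and fix $j$ with $m<j\le m+N/2$. The walk descends without interruption to $j$ and then stays at $j$ under $S_{j-1}$ with probability $h_j\prod_{i>j}(1-h_i)=\pi_j$. It then climbs to $n$ without interruption with probability $\prod_{i=j}^{n-1}h_{i+1}/h_i=F_j\ge1/2$.

The layer following the arrival fixes $n$, so the arrival is seen at an integer time. On this event, $\zeta\ge n-j\ge N/2$, and $\varphi=-1/2$ throughout the excursion. These events are disjoint for different $j$, and their total probability is at least $\lfloor N/2\rfloor/(4N)\ge1/12$. By the first expression in (10),

$$v\ge\frac1{2N}\cdot\frac1{12}\cdot\frac{N^2}{16}\ge\frac n{768}.$$

Now replace $P$ by $(1-\alpha)I+\alpha P$. This matrix has bandwidth 2, the same $\boldsymbol\pi$, and gap α. By the second expression in (10), the asymptotic variance of φ becomes at least $v/\alpha$. Finally, the Cauchy–Schwarz inequality gives

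$$\|\mathbf p_T-\boldsymbol\pi\|_2^2\ge\frac1m\Big(\sum_{j\le m}(p_{T,j}-\pi_j)\Big)^2=2\pi_{\max}\Big(\frac1T\sum_{t<T}\varphi(X_t)\Big)^2,$$

which yields the required bound. ∎
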